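# On Finite- and Fixed-Time Stabilization of Abstract Systems without Coercivity: The Critical Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit feedback $u=-\rho\operatorname{sign}(B^*y)$ for the system $\dot y=Ay+Bu$ in a Hilbert space, where $B$ is bounded and $BB^*$ need not be coercive. Let $A$ generate a contraction semigroup. Suppose that, for large $\sigma$, the linear feedback $u=-\sigma B^*y$ gives the decay rate $c\sigma^\delta$ with an overshoot bounded independently of $\sigma$. Coercivity gives $\delta=1$. We prove that the unit feedback is globally finite-time stabilizing if $\delta>1/3$, and that for every $\delta\le 1/3$ some such system has a solution that never vanishes. For the power feedback of degree $1-\mu$, $0<\mu<1$, the threshold is $\mu/(4-\mu)$. Both thresholds follow from one integral test. The positive result extends to quasi-contractive semigroups if a large linear gain is added, and yields fixed-time stability if a suitable superlinear term is added. For the unit feedback it tolerates matched disturbances bounded by a constant below $\rho$. As an application, the one-dimensional Schrödinger equation is stabilized in fixed time by a control acting on a dense open set of arbitrarily small measure.

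## I. Introduction

Unit control is one of the simplest ways to bring a distributed system to rest in finite time [2]. It is static, it rejects matched disturbances, and it uses only the collocated output $B^*y$. Finite-time results for this law and its relatives usually assume that the control acts uniformly on the whole state [3], [4]:
$$\|B^*y\|\ge\beta\|y\|\qquad\text{for some }\beta>0 .$$

Under this coercivity assumption, Fenza, Labbadi and Ouzahra [1] prove finite- and fixed-time stability for three feedback laws, with perturbations and nonlinearities. Their heat equation is simulated with the actuator weight $x^2+0.01$. One may ask whether the constant $0.01$ is needed. More generally, each of the three laws is a linear feedback $-\sigma B^*y$ whose gain $\sigma$ depends on the state and blows up at the origin. This suggests a finite-time analogue of Aizerman's problem: *how fast must the constant-gain loops decay for these nonlinear loops to vanish in finite time?*

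Several works dispense with coercivity. The decomposition method of [5] and the partial-state results of [6] either bound $\langle Ay,BB^*y\rangle$ in terms of the output or cancel it by an extra feedback term. Model-based designs, such as the backstepping construction of [7], use other feedback laws. For parabolic equations with degenerate absorption, extinction follows from Dini conditions on a semiclassical first eigenvalue [8]–[10]. That method bounds the numerical range, so it gives nothing beyond coercivity when $A$ is skew-adjoint. Extinction for the Schrödinger equation was obtained in [11] with a pointwise damping that acts everywhere.

Our method descends from Haraux's comparison of damped and undamped trajectories [12]. Comparisons of this type transfer linear stability or observability to nonlinear damping [13]–[15]. Those works use one linear reference system and obtain asymptotic decay rates. Here the reference gain changes with the amplitude of the state, and the loss in the comparison is determined exactly.

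The contributions are as follows.

1. **A test that replaces coercivity.** An integral condition on the decay rate of the linear loops implies finite- or fixed-time stability under the laws of [1] (Theorem 2).
2. **Sharpness.** When the integral diverges, finite-time stability fails for some system with that decay rate (Theorem 3). The construction uses Howland's device of turning time into a space variable [16] and a mechanism akin to the quantum Zeno effect [17].
3. **A criterion for a given system.** For contraction semigroups, some law in the family has a Hölder bound on its settling time near the origin if and only if the linear loops satisfy a polynomial resolvent bound (Theorem 4).

Section II states the problem and Section III collects the tools. The results are in Section IV and their proofs in Section V. Section VI treats the Schrödinger and heat equations, and Section VII concludes.

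*Notations.*

- $\mathcal H$ and $\mathcal U$ are real Hilbert spaces.
- $\operatorname{sign}(z)=z/\|z\|$ for $z\neq0$, and $\operatorname{sign}(0)$ is the closed unit ball. We set $b^0=1$ for all $b\ge0$.
- $c$ and $C$ are positive constants that may change from line to line.
- The *slope* of a positive function $g$ is $d\log g/d\log\sigma$.

## II. Problem Statement

Consider
$$\dot y=Ay+f(y)y+B\big(u+d(t)\big),\qquad y(0)=y_0. \tag{1}$$
Here $A$ generates a $C_0$-semigroup and $\langle Ay,y\rangle\le\omega\|y\|^2$ on $D(A)$, with $\omega\ge0$. Moreover $B\in\mathcal L(\mathcal U,\mathcal H)$, and $f$ is real-valued. The feedback is
$$u\in-\phi(\|B^*y\|)\operatorname{sign}(B^*y),\qquad \phi(b)=\lambda b+\rho b^{1-\mu}+\nu b^{1+\zeta}, \tag{2}$$
where
$$\lambda,\nu\ge0,\qquad \rho,\zeta>0,\qquad \frac{\zeta}{1+\zeta}\le\mu\le1 .$$
The three laws of [1] correspond to $(\mu,\nu)=(1,0)$, to $(\mu,\nu)=(1,1)$, and to $\zeta=\mu<1$ with $\rho=\nu=1$.

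The settling time $T(y_0)$ is the first time after which $y$ stays at zero. The loop is *globally finite-time stable* if it is Lyapunov stable and $T$ is finite on $\mathcal H$. It is *fixed-time stable* if, in addition, $T$ is bounded.

A *rate function* is a nondecreasing $\psi:[1,\infty)\to(0,\infty)$ such that $q(\sigma)=\psi(\sigma)/\sigma$ is nonincreasing and at most $1$. We use three assumptions.

**h₁:** For some $\kappa\ge0$, the map $y\mapsto(\kappa-f(y))y$ is maximal monotone on $\mathcal H$.

**h₂:** There are a rate function $\psi$ and constants $K,\sigma_0\ge1$ such that
$$\|e^{t(A-\sigma BB^*)}\|\le Ke^{-\psi(\sigma)t},\qquad t\ge0,\quad\sigma\ge\sigma_0 .$$

**h₃:** $d$ is measurable and $\|d(t)\|\le M<\rho$. If $\mu<1$, then $M=0$.

**Remark 1.** Assumption h₁ follows from the first assumption of [1], and it gives $f(y)\le\kappa$ for $y\ne0$. Coercivity implies h₂ with $K=1$ and $\psi(\sigma)=c\sigma$. It also allows any bounded perturbation $\eta$ to be written as $Bd$ with $\|d\|\le\|\eta\|/\beta$. ▽

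Set
$$p=2-\mu,\qquad \theta=\frac{\mu}{2p}=\frac1p-\frac12,\qquad N=q^{-\theta},\qquad \chi=\frac{\sigma}{N},\qquad \tau=\frac N\psi .$$
Then $N\ge1$. The slopes of $N$, $\chi$ and $\tau$ lie in $[0,\frac12]$, $[\frac12,1]$ and $[-1,\frac12]$, respectively. For small $r>0$ we define $s(r)$ by $\chi(s(r))=\rho r^{-\mu}$. The decisive quantity is
$$I_\mu(\psi)=\int_1^\infty\tau(\sigma)\,\frac{d\sigma}{\sigma}. \tag{3}$$
For unit control it equals $\int_1^\infty(\sigma\psi(\sigma)^3)^{-1/2}\,d\sigma$.

## III. Review on Evolution Equations and Resolvent Bounds

The operator $y\mapsto B\phi(\|B^*y\|)\operatorname{sign}(B^*y)$ is the subdifferential of a continuous convex function. Under h₁ and h₃, the theory of [18, Ch. III] therefore gives a unique global weak solution of (1)–(2). As in [1], this does not use coercivity.

Everywhere defined maximal monotone operators are locally bounded and demiclosed. Passing to the limit from strong solutions thus shows that $y$ is a mild solution of (1), for a measurable and locally bounded $u$ satisfying (2) a.e.

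A mild solution of $\dot z=Az+F$, with $F\in L^1_{\rm loc}$, satisfies
$$\|z(t)\|^2\le\|z(t')\|^2+2\int_{t'}^t\big(\omega\|z\|^2+\langle F,z\rangle\big),\qquad t'\le t. \tag{4}$$
Now let $\omega=0$, $f=0$ and $d=0$. If $y$ solves (1)–(2), and $z$ solves the same loop with an added forcing $e$, monotonicity gives
$$\|y(t)-z(t)\|\le\|y(0)-z(0)\|+\int_0^t\|e\|. \tag{5}$$

**Theorem 1** (Wei [19]). *Let $G$ generate a contraction semigroup on a complex Hilbert space. Then $\|e^{tG}\|\le e^{\pi/2-\Psi t}$ for $t\ge0$, where*
$$\Psi=\inf\{\|(G-i\xi)z\|:\ \xi\in\mathbb R,\ z\in D(G),\ \|z\|=1\}.$$

When $\omega=0$, we write $\Psi(\sigma)$ for this number with $G$ the complexification of $A-\sigma BB^*$.

We also use the classical *averaging principle*. Suppose that the coefficients of a locally Lipschitz ODE enter affinely and converge weak-$*$ in $L^\infty(0,1)$. If the limit solution exists on $[0,1]$, the solutions converge to it uniformly. For linear equations, the fundamental matrices converge uniformly in both time variables and in a gain parameter ranging over a compact set. Both facts follow from the Arzelà–Ascoli theorem and uniqueness.

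## IV. Main Results

### A. Finite/fixed-time stabilization

**Theorem 2** (Stability without coercivity). *Assume h₁–h₃ and $I_\mu(\psi)<\infty$. There is $\lambda_0\ge0$, equal to $0$ if $\omega=\kappa=0$, such that the following hold for $\lambda\ge\lambda_0$, uniformly in $d$.*

1. *The loop (1)–(2) is globally finite-time stable, $\|y(t)\|\le2\|y_0\|$, and $T$ is bounded on bounded sets.*
2. *If $\nu>0$, the loop is fixed-time stable.*
3. *For small $y_0\neq0$,*
$$T(y_0)\le C\int_{s(\|y_0\|)}^\infty\tau(\sigma)\,\frac{d\sigma}\sigma .$$

For $\psi=c\sigma^\delta$ with $0<c,\delta\le1$, the integral (3) is finite exactly when $\delta>\mu/(4-\mu)$. In that case, near the origin,
$$T(y_0)\le C\|y_0\|^{\gamma},\qquad \gamma=\mu\,\frac{(4-\mu)\delta-\mu}{4-3\mu+\mu\delta}. \tag{6}$$
For unit control, $\gamma=(3\delta-1)/(1+\delta)$. For $\delta=1$ we recover the exponent $\gamma=\mu$ of [1], though not its explicit constants.

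### B. Sharpness

**Theorem 3** (A solution that never vanishes). *Fix a feedback (2), a number $K>1$, and a rate function $\psi$ with $I_\mu(\psi)=\infty$. There are a separable space $\mathcal H=\mathcal U$, a generator $A$ of a contraction semigroup, and a bounded injective $B=B^*$ with two properties:*

1. *Assumption h₂ holds with these $K$ and $\psi$.*
2. *The loop (1)–(2), with $f=0$ and $d=0$, has a solution that tends to zero and never vanishes.*

Thus, for $K>1$, a given law (2) stabilizes in finite time every contraction system satisfying h₂ **if and only if** $I_\mu(\psi)<\infty$. For unit control and $\psi=\sigma^{1/3}(\log\sigma)^\alpha$ at infinity, this means $\alpha>2/3$.

**Remark 2.** The restriction $K>1$ is essential. If $K=1$, then $\langle Ay,y\rangle-\sigma\|B^*y\|^2\le-\psi(\sigma)\|y\|^2$. With $f=0$ and $d=0$, this gives $\frac d{dt}\|y\|\le-\psi(c\|y\|^{-\mu})\|y\|$ near the origin. The much weaker condition $\int^\infty d\sigma/(\sigma\psi)<\infty$ then suffices locally, which is the argument behind [8]–[10]. An arbitrarily small overshoot moves the threshold from a logarithm to a power. ▽

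### C. A frequency-domain criterion

**Theorem 4** (Hölder settling times). *Let $\omega=0$, $f=0$ and $d=0$. The following are equivalent.*

*(a) There are $c,\delta>0$ such that $\Psi(\sigma)\ge c\sigma^\delta$ for all large $\sigma$.*

*(b) Every law (2) with $\mu$ small enough is globally finite-time stabilizing, with $T(y_0)\le C\|y_0\|^\gamma$ near the origin for some $C,\gamma>0$.*

*(c) Some law (2) satisfies $T(y_0)\le C\|y_0\|^\gamma$ near the origin for some $C,\gamma>0$.*

**Remark 3.** If $z\in D(A)\cap\ker B^*$ is a unit vector, then $\Psi(\sigma)\le\|Az\|$. Hence (a) is equivalent to coercivity in finite dimension. The gap between the two is an infinite-dimensional phenomenon. ▽

## V. Proofs

### A. Proof of Theorem 2

Put
$$b=\|B^*y\|,\qquad v=u+d,\qquad \omega_1=\omega+\kappa,\qquad f_0=\kappa-f(y),\qquad \gamma_0=1-M/\rho .$$
By h₃, $\|v\|\le2\phi(b)$ and $\langle v,B^*y\rangle\le-\gamma_0b\phi(b)$. With $\mathcal D=b\phi(b)+f_0\|y\|^2\ge0$, inequality (4) gives
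$$\|y(t)\|^2+2\gamma_0\int_{t'}^t\mathcal D\le\|y(t')\|^2+2\omega_1\int_{t'}^t\|y\|^2. \tag{7}$$
In particular $\|y(t)\|\le e^{\omega_1(t-t')}\|y(t')\|$, so a solution that reaches zero stays there.

**Step 1: Comparison with one linear loop.** Let $\sigma\ge\sigma_0$, $L=\log(8K)$ and $h=L/\psi(\sigma)$. Suppose that $r/2\le\|y\|\le2r$ on an interval $I$ of length $h$. We claim that
$$r^2\le C_1\int_I\Big(\sigma b^2+\mathsf m(\phi(b))+(\omega_1+f_0)r^2\Big),\qquad \mathsf m(x)=\min\Big\{\frac{x^2}\sigma,\,rx\Big\}, \tag{8}$$
where $C_1\ge1$ depends only on $\|B\|$.

Let $A_\sigma=A-\omega-\sigma BB^*$ and $E=\{t:\phi(b)\le\sigma r\}$. Then $\dot y=A_\sigma y+Bw+e$, where
$$w=\sigma B^*y+1_Ev,\qquad e=1_{E^c}Bv+(\omega_1-f_0)y .$$
The solution of $\dot z=A_\sigma z+Bw$ that starts from zero satisfies, in integrated form,
$$\tfrac d{dt}\|z\|^2\le-2\sigma\|B^*z\|^2+2\|w\|\,\|B^*z\|\le\|w\|^2/(2\sigma).$$
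The semigroup of $A_\sigma$ is contractive, and $\|e^{hA_\sigma}\|\le1/8$ by h₂. Duhamel's formula therefore gives
$$\frac r2\le\frac r4+\Big(\frac1{2\sigma}\int_I\|w\|^2\Big)^{1/2}+\int_I\|e\| .$$
One of the last two terms is at least $r/8$. Hence $r^2\le\int_I(32\|w\|^2/\sigma+8r\|e\|)$, which implies (8).

**Step 2: Choice of the linear gain.** Fix $\varepsilon\in(0,1)$ with $10\varepsilon^2LC_1\le1/4$, and put $\sigma_1=\max\{\sigma_0,\lambda\}$. Let $\sigma=\sigma(r)$ be the least number $\sigma\ge\sigma_1$ such that
$$\rho r^{-\mu}\le\varepsilon\,\sigma/N(\sigma),\qquad \nu r^\zeta\le\sigma N(\sigma)^{1+\zeta}. \tag{9}$$
We claim that, for $0\le b\le2\|B\|r$,
$$\sigma b^2+\mathsf m(\phi(b))\le10\varepsilon^2\psi r^2+C_2N\,b\phi(b), \tag{10}$$
where $\psi$, $q$ and $N$ are evaluated at $\sigma$.

Write $\phi=\phi_1+\phi_2+\phi_3$ for the three terms in (2). Since $\mathsf m(\phi)\le9\max_j\mathsf m(\phi_j)$, we treat them separately.

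- We have $\phi_1\le\sigma b$, so $\mathsf m(\phi_1)\le b\phi_1$.
- By (9), $\phi_2\le\varepsilon\sigma q^\theta r(b/r)^{1-\mu}$. If $b\le q^{1/p}r$, this is at most $\varepsilon\sigma q^{1/2}r$, so $\mathsf m(\phi_2)\le\varepsilon^2\psi r^2$. Otherwise $\phi_2\le\sigma q^{\theta-\mu/p}b=\sigma Nb$, so $\mathsf m(\phi_2)\le Nb\phi_2$.
- If $b\le r/N$, then (9) gives $\phi_3\le\sigma Nb$. Otherwise $r\le Nb$. In both cases $\mathsf m(\phi_3)\le Nb\phi_3$.

It remains to bound $\sigma b^2$. If $b\le\varepsilon q^{1/2}r$, it is at most $\varepsilon^2\psi r^2$. For larger $b$ it suffices to show that $\phi(b)/b\ge c\sigma/N$. By the minimality of $\sigma$, one of three cases occurs.

- *(I) The first inequality in (9) is an equality.* Then $\phi_2/b\ge(2\|B\|)^{-\mu}\varepsilon\sigma/N$.
- *(II) The second is an equality.* Then $\phi_3/b\ge\varepsilon^\zeta\sigma N^{1+\zeta}q^{\zeta/2}\ge\varepsilon^\zeta\sigma/N$. The last step uses $\theta(2+\zeta)\ge\zeta/2$, which is equivalent to $\mu\ge\zeta/(1+\zeta)$.
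- *(III) $\sigma=\sigma_1$.* If $\lambda\ge\sigma_0$, then $\phi_1/b=\sigma$. Otherwise $\sigma=\sigma_0$. The ratio $\phi(b)/b$ has a positive lower bound on bounded sets, and on all of $(0,\infty)$ if $\nu>0$.

This proves (10), and we take $C_2\ge4$. If $\lambda\ge\sigma_0$, then $C_2$ is independent of $\lambda$ and $r$. Otherwise it depends on the feedback and, only when $\nu=0$, on an upper bound for $r$.

**Step 3: The halving time.** The slope of $\tau$ is at least $-1$. Hence, for any $a>1$,
$$\Big(1-\frac1a\Big)\tau(\sigma)\le\int_\sigma^{a\sigma}\tau(\sigma')\,\frac{d\sigma'}{\sigma'}. \tag{11}$$
In particular $\tau(\sigma)\to0$ as $\sigma\to\infty$.

Put $c_3=\gamma_0/(2C_1C_2)$. If $\omega_1=0$, take $\lambda_0=0$. Otherwise choose $\lambda_0\ge\sigma_0$ such that $8L\omega_1\tau(\sigma)\le c_3$ for all $\sigma\ge\lambda_0$. In both cases $8\omega_1h\le c_3/N$ for $\sigma=\sigma(r)$. It follows that $C_1\omega_1h\le1/4$ and $e^{\omega_1h}\le2$.

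On an interval $I=[t,t+h]$ as in Step 1, inequalities (8) and (10) give $r^2/2\le C_1C_2N\int_I\mathcal D$. By (7),
$$\|y(t+h)\|^2\le\|y(t)\|^2-c_3r^2/N .$$

Suppose that $\|y(t_0)\|\le r$, and let $t_1\le\infty$ be the first subsequent time at which $\|y\|\le r/2$. By induction, if $t_0+jh\le t_1$, then
$$\|y(t_0+jh)\|^2\le(1-jc_3/N)r^2,$$
and $\|y\|\le2r$ on $[t_0,t_0+(j+1)h]$. Consequently $\|y\|\le2r$ on $[t_0,t_1]$, and
$$t_1-t_0\le(1+N/c_3)h\le C\tau(\sigma(r)).$$

**Step 4: Summation.** Apply Step 3 with $r_j=2^{-j}\|y_0\|$, $j\ge0$. We obtain $\|y(t)\|\le2\|y_0\|$ and
$$T(y_0)\le C\sum_{j\ge0}\tau(\sigma(r_j)).$$

The right-hand sides of (9) are increasing in $\sigma$, with slopes at most $1$ and $2+\zeta$. Within each of the cases (I) and (II), the numbers $\sigma(r_j)$ are therefore separated by a factor of at least $a=2^{\zeta/(2+\zeta)}$. By (11), these indices contribute at most $CI_\mu(\psi)$.

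In case (III), $r_j$ is bounded below by a fixed positive number. If $\nu>0$, it is also bounded above. The number of such indices is thus at most $C\log(2+\|y_0\|)$, and at most $C$ if $\nu>0$. This proves statements 1 and 2.

For small $y_0$, only case (I) occurs, and $\sigma(r_j)\ge s(\|y_0\|)$. Statement 3 follows from (11). ∎

### B. Proof of Theorem 3

We have $q(\sigma)\to0$, since otherwise $\psi\ge c\sigma$ and $I_\mu(\psi)<\infty$. It suffices to construct the example with the bound
$$\|e^{t(A-\sigma BB^*)}\|\le2e^{-\psi(\sigma)t/700},\qquad t\ge0,\quad\sigma\ge1. \tag{12}$$
Indeed, choose $\varepsilon\in(0,1)$ with $2^\varepsilon\le K$. Apply the construction to the rate function $\min\{700\psi/\varepsilon,\sigma\}$, whose integral also diverges. The semigroup is contractive and $\min\{1,x\}\le x^\varepsilon$, so h₂ follows for large $\sigma$.

Fix $r_*>0$ such that $s(r)$ is defined on $(0,r_*]$ and
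$$\rho b^{1-\mu}\le\phi(b)\le2\rho b^{1-\mu}\qquad\text{for }0<b\le r_*.$$
For $0<a\le1$, let
$$Q[a]=\begin{pmatrix}a^2&a/2\\a/2&1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Then $\frac12\operatorname{diag}(a^2,1)\le Q[a]\le\frac32I$.

**Step 1: A planar trajectory that survives for one unit of time.** Fix $r\in(0,r_*]$. For $R\in(0,r_*]$, set
$$s=s(R),\qquad q=q(s),\qquad \alpha=q^{1/p},\qquad \Gamma=\sqrt{s\psi(s)} .$$
The definitions give
$$\rho R^{-\mu}q=1/\tau(s),\qquad \rho R^{-\mu}\alpha^{1-\mu}=\Gamma,\qquad \Gamma\tau(s)=1/\alpha. \tag{13}$$

With these functions evaluated at $\bar R$, solve
$$\dot{\bar R}=-q\,\phi(\bar R)-(1-q)\,\alpha\,\phi(\alpha\bar R),\qquad\bar R(0)=r .$$
By (13), $0\le-\dot{\bar R}/\bar R\le4/\tau(s)$. The slope of $\chi$ is at least $1/2$, so
$$0\le\dot s/s\le8/\tau(s). \tag{14}$$
Since $I_\mu(\psi)=\infty$, the function $s$ cannot blow up. Hence $\bar R>0$ on $[0,1]$. We now regard $s,q,\alpha,\Gamma$ as Lipschitz functions of $t\in[0,1]$.

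Let $S_n=\{t:nt-\lfloor nt\rfloor<q(t)\}$. Put $a_n=1$ on $S_n$ and $a_n=\alpha$ elsewhere. Define
$$\dot R_n=-a_n\phi(a_nR_n),\quad R_n(0)=r,\qquad k_n=\frac{\phi(a_nR_n)}{2R_n},\qquad Q_n=Q[a_n].$$
The indicators $1_{S_n}$ converge weak-$*$ to $q$. By averaging, $R_n\to\bar R$ uniformly, so $R_n>0$ on $[0,1]$ for large $n$. Moreover, $k_n$ and $Q_n$ converge weak-$*$ to
$$\bar k=\frac{q\phi(\bar R)+(1-q)\phi(\alpha\bar R)}{2\bar R},\qquad \bar Q=qQ[1]+(1-q)Q[\alpha].$$
Using (13) and $q\le\alpha^{1-\mu}$, we find
$$\Gamma/2\le\bar k\le2\Gamma,\qquad \tfrac12\operatorname{diag}(q,1)\le\bar Q\le\tfrac32I. \tag{15}$$

Finally, substitution shows that $z=R_ne_1$, with $e_1=(1,0)^\top$, solves
$$\dot z=\Big(k_nJ-\frac{\phi(b)}{b}Q_n\Big)z,\qquad b=\langle Q_nz,z\rangle^{1/2}=a_nR_n. \tag{16}$$
This is the loop (1)–(2) for a time-dependent planar system.

**Step 2: Every constant gain gives fast decay.** Fix $\sigma\ge1$ and write $\psi=\psi(\sigma)$. Consider first the averaged equation $\dot z=(\bar kJ-\sigma\bar Q)z$. Put $\mathcal D=\sigma\langle\bar Qz,z\rangle$, so that $\frac d{dt}|z|^2=-2\mathcal D$.

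As long as $s(t)\le\sigma$, we have $q(t)\ge\psi/\sigma$. Then (15) gives $2\mathcal D\ge\psi|z|^2$.

Once $s(t)\ge\sigma$, put $w=\psi/\Gamma(t)$. From (13)–(15),
$$w\le\sqrt{\psi/\sigma}\le1,\qquad |\dot w|\le w\dot s/s\le8\psi,\qquad \psi/2\le w\bar k\le2\psi,\qquad \psi z_2^2\le2\mathcal D .$$
We also have
$$\tfrac d{dt}(z_1z_2)=\bar k(z_1^2-z_2^2)-\sigma\langle\bar Qz,(z_2,z_1)\rangle .$$
The last term is at most $(3\sigma\mathcal D/2)^{1/2}|z|$ in absolute value. Therefore
$$\frac d{dt}(wz_1z_2)\ge\frac\psi2|z|^2-5\mathcal D-13\sqrt{\psi\mathcal D}\,|z|\ge\frac\psi4|z|^2-174\mathcal D .$$
The function $V=|z|^2-wz_1z_2/87$ satisfies $\big|V-|z|^2\big|\le|z|^2/174$ and $\dot V\le-\psi V/350$.

Combining the two phases, the averaged fundamental matrix has norm at most $\frac32e^{-\psi(t-t')/700}$ for $0\le t'\le t\le1$.

Now let $\Phi_{n,\sigma}$ be the fundamental matrix of $\dot z=(k_nJ-\sigma Q_n)z$. We claim that, for large $n$,
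$$\|\Phi_{n,\sigma}(t,t')\|\le2e^{-\psi(\sigma)(t-t')/700},\qquad0\le t'\le t\le1,\quad\sigma\ge1. \tag{17}$$
Put $\alpha_*=\min_{[0,1]}\alpha>0$. Since $\psi(\sigma)/\sigma\to0$, there is $\sigma_*$, independent of $n$, such that
$$\sigma Q_n\ge\tfrac12\sigma\alpha_*^2I\ge\psi(\sigma)I\qquad\text{for }\sigma\ge\sigma_*.$$
This gives (17) for $\sigma\ge\sigma_*$. On $[1,\sigma_*]$, it follows from the averaging principle. We fix such an $n$ and drop it from the notation.

**Step 3: An autonomous block.** Extend the coefficients by $k=0$ and $Q=I$ on $(-\infty,0)$. Define
$$\mathcal H_r=L^2((-\infty,1);\mathbb R^2),\qquad A_r=-\partial_x+k(x)J,\qquad B_r=Q(x)^{1/2},$$
with $D(A_r)=H^1((-\infty,1);\mathbb R^2)$. The operator $A_r$ generates a contraction semigroup, with outflow at $x=1$, and $\|B_r\|^2\le3/2$. Integration along characteristics and (17) show that this pair satisfies (12).

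Let $P_\ell=\ell^{-1/2}1_{(-\ell,0)}e_1$ and $\eta=R(1)/(8r)\le1/8$. Consider the loop (1)–(2) on $\mathcal H_r\oplus\mathbb R$, with the operators $A_r\oplus0$ and $B_r\oplus1$. Let $(y,m)$ be the solution that starts from
$$\big(r\sqrt{1-\eta^2}\,P_\ell,\ \eta r\big).$$
We claim that, for small $\ell>0$,
$$y(1+\ell)=0,\qquad 0<m(t)\le r/8\quad\text{on }[0,1+\ell]. \tag{18}$$

For $t\in[0,1]$, put $z(t,x)=R(t)P_\ell(x-t)$ and $g_\ell=\phi(\|B_rz\|)/\|B_rz\|$. Then $(z,0)$ is a mild solution of the same loop with the added forcing $(e,0)$, where
$$e(t,x)=\ell^{-1/2}1_{(t-\ell,t)}(x)\Big[\dot R(t)e_1-R(t)\big(k(x)J-g_\ell(t)Q(x)\big)e_1\Big].$$
Since $\alpha_*R(1)\le\|B_rz\|\le r$, the norm $\|e(t)\|$ is bounded uniformly in $\ell$. By Lebesgue's differentiation theorem and (16), it tends to zero for a.e. $t$ as $\ell\to0$. Thus $\int_0^1\|e\|\le R(1)/4$ for small $\ell$.

The two initial states differ by at most $2\eta r=R(1)/4$. By (5), $\|y\|\ge R(1)/2$ on $[0,1]$. On this interval, the output norm $b=(\|B_ry\|^2+m^2)^{1/2}$ therefore lies in $[\alpha_*R(1)/3,\,2r]$. The gain $g=\phi(b)/b$ is then bounded by a constant $G$ independent of $\ell$. Since $\dot m=-gm$, we get $m(1)\ge\eta re^{-G}$.

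At all times $|\dot m|\le\|u\|\le\phi(2r)$. Hence $m>0$ on $[0,1+\ell]$ as soon as $\ell\phi(2r)<\eta re^{-G}$. On that interval $g$ is bounded, $m$ decreases, and $\dot y=A_ry-g(t)Qy$. So $y(t)$ is supported in $[t-\ell,t]$ and leaves the domain at time $1+\ell$. This proves (18).

**Step 4: A chain of blocks.** Set $r_0=r_*$ and $t_0=0$. Given $r_j$, let $\eta_j$, $\ell_j$ and $(y_j,m_j)$ be the objects of Step 3 for $r=r_j$. Put
$$r_{j+1}=m_j(1+\ell_j),\qquad t_{j+1}=t_j+1+\ell_j .$$
Let $(\mathcal H,A,B)$ be the direct sum of the blocks $(\mathcal H_{r_j},A_{r_j},B_{r_j})$. It satisfies (12), and $B$ is bounded, self-adjoint and injective.

For $t\le t_j$, let $W_j(t)=P_{\ell_j}(\cdot-t+t_j)$, placed in the $j$-th block. Define
$$E_j(t)=\sum_{i\ge j}\eta_j\cdots\eta_{i-1}\sqrt{1-\eta_i^2}\;W_i(t),\qquad t\le t_j .$$
This is a unit vector, and $E_j=\sqrt{1-\eta_j^2}\,W_j+\eta_jE_{j+1}$. All its components are supported in $x<0$. Hence $BE_j=E_j$, and $E_j$ is a mild solution of $\dot E=AE$ on $[0,t_j]$.

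During $[t_j,t_{j+1}]$, the direction $E_{j+1}(t)$ thus plays exactly the role of the scalar component in Step 3. Consequently
$$Y(t)=y_j(t-t_j)+m_j(t-t_j)E_{j+1}(t)$$
solves (1)–(2) on this interval. By (18), it joins $r_jE_j(t_j)$ to $r_{j+1}E_{j+1}(t_{j+1})$ without vanishing. Since $t_j\ge j$ and $r_j\le8^{-j}r_*$, these pieces form the required solution. ∎

### C. Proof of Theorem 4

Theorems 1 and 2, together with (6), show that (a) implies (b). Clearly (b) implies (c).

Assume (c) and fix $0<\delta<\gamma/2$. Suppose that $\Psi(\sigma)<\varepsilon:=\sigma^\delta$ for some large $\sigma$. There are $\xi\in\mathbb R$ and a complex unit vector $z$ with
$$\|(A-\sigma BB^*-i\xi)z\|\le\varepsilon .$$
Dissipativity gives $\sigma\|B^*z\|^2\le\varepsilon$.

Choose $b_1\in(0,1]$ with $\phi(b_1)=\sigma b_1$, and set
$$r=b_1\sqrt{\sigma/\varepsilon}\le\phi(1)\sigma^{-1/2},\qquad T=Cr^\gamma,$$
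with $C$ as in (c). Let $Z(t)=r\operatorname{Re}(e^{i\xi t}z)$. After multiplying $z$ by a number of modulus one, we have $\|Z(T)\|^2\ge r^2/2$. Moreover $\dot Z=AZ+Bw+e$, where
$$w=-\sigma B^*Z,\qquad\|B^*Z\|\le b_1,\qquad\|w\|\le\phi(b_1),\qquad\|e\|\le\varepsilon r .$$

Let $y$ solve (1)–(2) with $y_0=Z(0)$. Then $\|y\|\le r$ and $y(T)=0$. With $b=\|B^*y\|$, the monotonicity of $\phi$ gives
$$\langle u-w,B^*(y-Z)\rangle\le-b\phi(b)+b_1\phi(b)+b\phi(b_1)\le b_1\phi(b_1)=\varepsilon r^2 .$$
Applying (4) to $y-Z$, we obtain $r^2/2\le6\varepsilon r^2T$. Hence $1\le C\sigma^{\delta-\gamma/2}$, which is false for large $\sigma$. This proves (a). ∎

## VI. Application: Schrödinger and Heat Equations

Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $0\le a\in L^\infty(\Omega)$. Consider
$$y_t=i\Delta y+\sqrt{a(x)}\,(u+d),\qquad y|_{\partial\Omega}=0. \tag{19}$$
We regard $L^2(\Omega;\mathbb C)$ as a real Hilbert space and take $B=\sqrt a$. The generator is skew-adjoint, so h₂ can hold with $K=1$ only in the coercive case.

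To apply Theorem 1, put $F=(\Delta+\xi+i\sigma a)z$. The imaginary and real parts of $\int F\bar z$ give
$$\sigma\|\sqrt a\,z\|^2\le\|F\|\,\|z\|,\qquad -\xi\|z\|\le\|F\|. \tag{20}$$

### A. Case 1: A weight that vanishes at a point

Assume that $0\in\Omega$ and $c|x|^m\le a(x)\le C|x|^m$, with $m>0$. We show that h₂ holds with $\psi=c\sigma^{2/(m+2)}$. Resolvent estimates of this kind are known [20]. We include a proof for the present setting.

If $v\in L^2(\mathbb R^n)$ is supported in $\{|x|\le2\}$, then, uniformly in $\xi\in\mathbb R$,
$$\|v\|\le C\|(\Delta+\xi)v\|_{H^{-1}}. \tag{21}$$
To see this, let $E=\{\eta\in\mathbb R^n:\big||\eta|^2-\xi\big|\le\varepsilon(1+|\eta|)\}$. Cover $E$ by the cones $|\eta|\le\sqrt n|\eta_j|$. In the $j$-th cone, each line parallel to the $j$-th axis meets $E$ in a set where
$$|\eta_j^2-c'|\le\varepsilon(1+\sqrt n|\eta_j|),$$
with $c'\in\mathbb R$ depending on the line. This set has length at most $C\sqrt\varepsilon$ for small $\varepsilon$.

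By the support condition, the integral of $\sup_{\eta_j}|\hat v|^2$ over the remaining variables is at most $C\|v\|^2$. Hence
$$\|v\|^2\le C\sqrt\varepsilon\,\|v\|^2+C\varepsilon^{-2}\|(\Delta+\xi)v\|_{H^{-1}}^2,$$
and (21) follows by fixing $\varepsilon$ small.

For large $\sigma$, rescale $x$ by $\sigma^{-1/(m+2)}$. It then suffices to prove $\|z\|\le C\|F\|$ when $\sigma=1$ and $\Omega\supset\{|x|<3\}$, with $C$ independent of $\Omega$. By (20),
$$\int_{|x|\ge1}|z|^2\le C\|F\|\,\|z\| .$$
Take a smooth cutoff $\varphi$ equal to $1$ on $\{|x|\le1\}$ and supported in $\{|x|\le2\}$. Then
$$(\Delta+\xi)(\varphi z)=\varphi F-i\varphi az+2\operatorname{div}(z\nabla\varphi)-z\Delta\varphi .$$
Inequalities (20) and (21) give $\|z\|^2\le C(\|F\|^2+\|F\|\,\|z\|)$, as required.

**Corollary 1.** *For this weight, assume h₃ and $\mu<8/(m+4)$. Every such law (2) makes (19) globally finite-time stable, and fixed-time stable if $\nu>0$. In particular, unit control works for $m<4$. For $m=2$ it gives $T(y_0)\le C\|y_0\|^{1/3}$ near the origin.*

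By odd reflection, the same holds on $(0,1)$ with $a=x^2$.

For the heat equation of [1], the inequality $\|y'\|^2+\sigma\|xy\|^2\ge\sqrt\sigma\|y\|^2$ on $H^1_0(0,1)$ gives h₂ with $\psi=\sqrt\sigma$. Thus the constant $0.01$ can be removed for all three laws, provided that the disturbance satisfies h₃.

### B. Case 2: An actuator of arbitrarily small measure

Let $\Omega=(0,1)$ and $a=1_S$, where
$$S=\bigcup_{k\ge k_0}\ \bigcup_{0\le j<2^k}\big(j2^{-k},\,(j+k^{-2})2^{-k}\big),\qquad k_0\ge2 .$$
The set $S$ is open and dense, and $|S|\le1/(k_0-1)$.

For large $\sigma$, choose $\ell=2^{-k}$ with $1/4<\sigma\ell^2\le1$. If $\xi\le-\sigma$, then (20) gives $\|F\|\ge\sigma\|z\|$. Otherwise $\xi\ell^2\ge-1$. In that case, put $G=z''+\xi z=F-i\sigma az$.

On a dyadic interval $I=(x_0,x_0+\ell)$, variation of constants gives $z=z_h+z_p$, with
$$z_h''+\xi z_h=0,\qquad\|z_p\|_{L^2(I)}\le2\ell^2\|G\|_{L^2(I)} .$$
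Solutions of $g''+\xi'g=0$ with $\xi'\ge-1$ satisfy $\|g\|_{L^2(0,2)}\le C\|g\|_{L^2(0,1)}$ with an absolute constant. Indeed, the best constant is continuous in $\xi'$ and tends to $\sqrt2$ as $\xi'\to\infty$. Rescaling this inequality and applying it $\lceil2\log_2k\rceil$ times, we obtain
$$\|z_h\|_{L^2(I)}\le Ck^C\|z_h\|_{L^2(x_0,\,x_0+\ell k^{-2})} .$$
The last interval lies in $S$. Summing the squares over $I$ and using (20),
$$\|z\|\le Ck^C\big(\|\sqrt a\,z\|+\ell^2\|G\|\big)\le Ck^C\Big(\sqrt{\|F\|\,\|z\|/\sigma}+\|F\|/\sigma\Big).$$
Therefore $\|F\|\ge c\sigma(\log\sigma)^{-C}\|z\|$. Assumption h₂ holds with $\psi=\sigma^\delta$ for every $\delta<1$.

**Corollary 2.** *For this set $S$ and any $\rho,\zeta>0$, the feedback*
$$u\in-\rho\operatorname{sign}(1_Sy)-\|1_Sy\|^\zeta\,1_Sy$$
*makes (19) fixed-time stable, uniformly over disturbances with $\|d(t)\|\le M<\rho$.*

Here the whole state vanishes, although the free dynamics are conservative and $\ker B^*=L^2(\Omega\setminus S)$ is infinite-dimensional.

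## VII. Conclusions and Future Work

For the feedback laws of [1], coercivity can be replaced by the convergence of the integral (3), which depends only on the constant-gain linear loops. The test is exact over the class of contraction systems with a prescribed rate function and an overshoot $K>1$. For unit control its critical exponent is $1/3$.

Sharpness is proved for this class, not for each system. In particular, we do not claim that the restriction $m<4$ in Corollary 1 is necessary. The generator in Theorem 3 is dissipative but not skew-adjoint, and we do not know whether a skew-adjoint example with a never-vanishing solution exists at the same threshold. Unbounded control operators also remain to be treated.
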